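# The Price of Entanglement in Federated Learning: An Exact Sample-Size Law for Alternating Optimization and Invariant Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-branch federated learning handles attribute skew by fitting a private branch on each client, freezing it, training a shared branch, and aggregating only the latter. Existing analyses leave two questions unanswered: 1) How much does the aggregated model gain when the branches are disentangled? 2) Is alternating training better than one-stage training? We answer both for linear branches with high-dimensional Gaussian features. Under alternating training, clients with $m$ usable samples are each worth exactly $m^2/(m+J)$ samples. Here $J$ is the symmetrized mutual information between the output of the private branch and the residual left to the shared branch. No server working from slightly noisy aggregates can do better, even with unlimited computation and nearly as many rounds as there are shared parameters. An explicit server attains the bound. One-stage training retains all $m$ samples. As a result, there are noiseless problems that one-stage training solves in $O(\log(1/\varepsilon))$ rounds, while alternating training needs a number of rounds nearly linear in the dimension.

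## 1. Introduction

Federated learning trains a common model on data that remain with the clients. Under attribute skew, each client's data mix attributes that are useful everywhere with attributes that are useful only locally. One client may photograph birds against the sky, and another against trees. Luo et al. (2022) proposed disentangled federated learning (DFL) for this setting. Each client has a shared *invariant* branch and a private *specific* branch. It optimizes the specific branch, freezes it, and then optimizes the invariant branch. The server aggregates the invariant branches. A mutual information (MI) penalty encourages the two branches to separate.

This design rests on two beliefs. The first is that less information shared between the branches means a better aggregated model. The second is that alternation is preferable to one-stage training, in which both branches are optimized together. A convergence bound for one algorithm cannot settle either belief, because a better server might repair whatever the clients' procedure does wrong. We therefore ask for the best accuracy that *any* server can extract from the aggregated updates.

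**The price of entanglement** has a simple source. After the specific branch is fitted, the client measures the error only in directions that this branch cannot explain. When the invariant branch is then trained, it must also avoid disturbing the frozen specific fit. This second requirement tilts the update away from the directions that were measured. In high dimension, the tilts of different clients act as noise proportional to the current error. We show that further rounds do not average this noise out. Its effect is the same as discarding a fixed fraction of the data.

The contributions are as follows:

- **An exact law.** The best attainable risk under alternating training is the Bayes risk of centralized learning with $m^2/(m+J)$ samples per client. This gives the information between the branches an operational meaning.
- **A lower bound for all servers.** The bound permits arbitrary broadcasts, memory and computation, for almost linearly many rounds. A strict loss persists for proximal updates and for any number of local gradient steps greater than one.
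- **An optimal aggregation rule.** It uses a momentum term and weights of $m/(m+J)$.
- **A separation.** One-stage training can need a dimension-free number of rounds where alternating training needs nearly linearly many, even when all clients share one solution.

## 2. Related Work

**Partial aggregation** with alternating updates underlies FedRep (Collins et al., 2021), DFL and FedAlt (Pillutla et al., 2022). Three kinds of analysis are relevant.

1) **Convergence bounds.** Luo et al. give a stationarity bound under assumptions on their MI terms. Pillutla et al. bound both alternating and simultaneous updates, with local step sizes tuned to the horizon. Their comparison favors alternation for full-batch gradients. Zhu et al. (2026) also compare the two update orders.

2) **Fixed-point bias.** Local steps can move the fixed point of averaging (Pathak & Wainwright, 2020). The loss studied here occurs even when the true parameter is a fixed point of every client.

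3) **High-dimensional risk formulas.** Cheng et al. (2021) and Schnoor et al. (2026) analyze particular federated estimators. We optimize over all servers.

**Oracle lower bounds** are the closest technical precedent. Celentano et al. (2020) and Montanari & Wu (2022) show that Bayes approximate message passing (AMP; Donoho et al., 2009) is optimal among Lipschitz first-order methods, for a fixed number of iterations. Those methods can multiply by the design matrix and its transpose. Our server has only a mismatched transpose, as in the Kaczmarz variant of Lorenz et al. (2018).

That a missing transpose can obstruct linear solvers is known for Krylov methods (Nachtigal et al., 1992) and in worst-case query complexity (Dereziński et al., 2026). Braverman et al. (2020) prove a linear query bound for ill-conditioned regression. Our result gives the exact risk at every sampling ratio.

The proof uses two established devices. These are the reduction of adaptive algorithms to linear-span algorithms by a random rotation (see Chewi et al., 2023), and Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011). The new step is a barrier argument whose errors do not accumulate over rounds.

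**Symmetrized information** is the sum of MI and the lautum information of Palomar & Verdú (2008). Aminian et al. (2021) used it in a different exact formula, for the generalization error of the Gibbs algorithm.

## 3. The Price of Entanglement

### 3.1. Definition of the Alternating Protocol

Client $k$ has $n_k$ samples with labels $y_k$. The rows of $X_k\in\mathbb R^{n_k\times d}$ feed the invariant branch, and the rows of $Z_k$ feed the specific branch. The objective is

$$\min_u\sum_k\min_{v_k}h_k(u,v_k),\qquad h_k(u,v)=\tfrac12\|X_ku+Z_kv-y_k\|^2 .$$

Let $R_k$ be the orthogonal projector onto the complement of the column space of $Z_k$. We call $m_k=\operatorname{rank}R_k\ge1$ the number of *usable samples*.

The clients are divided into a fixed number of cohorts $g$. The server sees one sum per cohort, as under secure aggregation (Bonawitz et al., 2017). A single cohort gives ordinary aggregation.

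> **Algorithm 1. One round of alternating optimization.**
>
> The server broadcasts $u\in\mathbb R^d$.
>
> **Step 1:** Client $k$ computes $v_k\in\arg\min_v h_k(u,v)$.
>
> **Step 2:** With $v_k$ frozen, it computes the minimizer $u_k$ of $h_k(\cdot,v_k)$ nearest to $u$.
>
> **Step 3:** For each cohort, the server receives
> $$\widehat\Delta_g=\Delta_g(u)+\nu(1+\|u\|)\zeta_g,\qquad \Delta_g(u)=\sum_{k\in g}(u_k-u),$$
> where $\zeta_g\sim N(0,I/d)$ is fresh noise.

The parameter $\nu\in(0,1]$ is the relative precision of the messages, and it may tend to zero with $d$. A **server** is any measurable, possibly randomized rule that chooses each broadcast and a final estimate $\hat u$ from the past messages. It knows all deterministic parameters of the model.

The client update has the form

$$u_k-u=X_k^\top p(X_kX_k^\top)R_k(y_k-X_ku),\tag{1}$$

with $p(x)=1/x$. Inexact versions of Step 2 have the same form. Taking $E$ gradient steps of size $\gamma$ gives $p(x)=\gamma\sum_{i=0}^{E-1}(1-\gamma x)^i$. A proximal step of weight $\rho>0$ gives $p(x)=1/(x+\rho)$.

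### 3.2. Framework

We let $d\to\infty$ under the following assumptions, where $C_0$ is a constant.

**1. Features with attribute skew.** We have $X_k=\Psi_k^{1/2}G_k\Sigma^{1/2}$, where the $G_k$ have independent $N(0,1/d)$ entries. The matrices $\Sigma$, $\Psi_k$ and $Z_k$ are deterministic.

**2. A common invariant parameter.** The labels are

$$y_k=X_ku^*+Z_kv_k^*+\sigma\Psi_k^{1/2}\xi_k .$$

Here $u^*$ and the $\xi_k$ have independent $N(0,1/d)$ entries, independent of the features. The $v_k^*$ are arbitrary and $\sigma\ge0$ is fixed. The label noise thus behaves like one unobserved feature.

**3. Bounded spectra.** The eigenvalues of $\Sigma$ and of every $\Psi_k$ lie in $[1/C_0,C_0]$. Also $\operatorname{Tr}\Sigma=d$, and the spectral distribution of $\Sigma$ converges to a law $\mu$.

**4. Many clients.** With $N=\sum_kn_k$, the ratio $N/d$ has a finite limit, and $n=\max_kn_k=o(d)$. For each cohort,

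$$\frac1d\sum_{k\in g}m_k\to\alpha_g>0,\qquad \frac1d\sum_{k\in g}J_k\to j_g ,$$

where $J_k$ is defined below.

To see attribute skew in Assumption 1, let $X_k=(G_k'+A_k\Xi_k)\Sigma^{1/2}$, where $G'_k$ and $\Xi_k$ have independent $N(0,1/d)$ entries. The rows of $\Xi_k$ are the directions of client $k$'s own attributes, and $A_k$ lists their values on its samples. This is Assumption 1 with $\Psi_k=I+A_kA_k^\top$.

**Entanglement.** Step 1 splits $y_k-X_ku$ into two parts. One is the output $S=Z_kv_k$ of the specific branch. The other is the residual $C=R_k(y_k-X_ku)$, which the invariant branch absorbs in Step 2.

**Definition 3.1.** Fix $u\ne u^*$ and regard the client's data as random. The *entanglement* of client $k$ is

$$J_k=D_{\rm KL}(P_{SC}\,\|\,P_S\otimes P_C)+D_{\rm KL}(P_S\otimes P_C\,\|\,P_{SC}).$$

The first term is the mutual information $I(S;C)$. Appendix A.5 shows that

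$$J_k=\operatorname{Tr}(\Psi_k^{-1}R_k\Psi_kR_k)-m_k .\tag{2}$$

In particular, $J_k$ does not depend on $u$. It vanishes exactly when $\Psi_k$ and $R_k$ commute.

The nominal and effective sampling ratios are

$$\alpha=\sum_g\alpha_g,\qquad \alpha_{\rm eff}=\sum_g\frac{\alpha_g^2}{\alpha_g+j_g}.$$

If the clients within each cohort are alike, then $\alpha_{\rm eff}=\lim d^{-1}\sum_k m_k^2/(m_k+J_k)$.

**Centralized benchmark.** The risk of an estimate is $\operatorname{Risk}(u)=(u-u^*)^\top\Sigma(u-u^*)$. For $a>0$ define

$$F_a(\delta)=\int\frac{x(\delta+\sigma^2)}{\delta+\sigma^2+ax}\,d\mu(x),\qquad \mathcal R(a)=\max\{\delta\ge0:F_a(\delta)=\delta\}.$$

The function $F_a$ is increasing, strictly concave, nonnegative and bounded by one. Hence

$$F_a(\delta)>\delta\quad\text{for }0<\delta<\mathcal R(a).\tag{3}$$

The number $\mathcal R(a)$ is the limiting Bayes risk of centralized regression from $ad$ independent samples with covariance $\Sigma$ and noise variance $\sigma^2$ (Dobriban & Wager, 2018; Hastie et al., 2022). We use this fact only for interpretation. When $\sigma=0$, we have $\mathcal R(a)>0$ exactly for $a<1$. If also $\Sigma=I$, then $\mathcal R(a)=(1-a)_+$.

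**Optimal aggregation.** The following server runs AMP using only the cohort sums.

> **Algorithm 2. Parameter updating at the server.**
>
> Set $w_g=\alpha_g/(\alpha_g+j_g)$, $u_0=0$, $\delta_0=1$, $b_0=0$ and $s_{g,-1}=0$. For $t=0,1,\dots$:
>
> **Step 1:** Broadcast $u_t$ and set $s_{g,t}=\widehat\Delta_g+b_tw_gs_{g,t-1}$.
>
> **Step 2:** With $\tau_t=(\delta_t+\sigma^2)/\alpha_{\rm eff}$, set
> $$u_{t+1}=(\Sigma+\tau_tI)^{-1}\Big(\Sigma u_t+\frac1{\alpha_{\rm eff}}\sum_gw_gs_{g,t}\Big).$$
>
> **Step 3:** Set $b_{t+1}=\operatorname{Tr}\big(\Sigma(\Sigma+\tau_tI)^{-1}\big)/(\alpha_{\rm eff}d)$ and $\delta_{t+1}=F_{\alpha_{\rm eff}}(\delta_t)$.

### 3.3. Convergence Analysis

**Theorem 3.2 (The price of entanglement).** *Let Assumptions 1–4 hold, and let the clients follow Algorithm 1.*

*(a) For every $\varepsilon>0$ there is $c>0$ such that any server using*

$$T\le \frac{c\,\nu^2d}{n+\log d}$$

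*rounds has $\operatorname{Risk}(\hat u)\ge\mathcal R(\alpha_{\rm eff})-\varepsilon$ with probability $1-o(1)$, uniformly over servers.*

*(b) If $\nu\to0$, Algorithm 2 satisfies $\operatorname{Risk}(u_t)\to\delta_t$ in probability for every fixed $t$. The sequence $\delta_t$ decreases to $\mathcal R(\alpha_{\rm eff})$. It does so geometrically unless $\sigma=0$ and $\alpha_{\rm eff}=1$.*

For example, let $n$ be bounded and $\nu=1/\log d$. A number of rounds independent of $d$ brings the risk within $\varepsilon$ of $\mathcal R(\alpha_{\rm eff})$. No server improves on this value by $\varepsilon$ in $cd/\log^3d$ rounds.

A loss remains when Step 2 is solved inexactly. Define

$$B_k=\Psi_k^{1/2}p(\Psi_k)R_k\Psi_k^{1/2},\qquad \omega_k=n_k-\min_{\pi(0)=1}\|\pi(B_k)\|_F^2,\tag{4}$$

where the minimum is over real polynomials $\pi$.

**Theorem 3.3 (Inexact local training).** *Let Assumptions 1–4 hold. Suppose the clients of each cohort share one pair $(\Psi_k,Z_k)$ that does not depend on $d$. Let Step 2 be a fixed proximal step, or a fixed number of gradient steps of fixed size $0<\gamma<1/C_0$.*

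*Then Theorem 3.2(a) holds with $\alpha_{\rm eff}$ replaced by $\alpha_p=\lim d^{-1}\sum_k\omega_k$. Always $\omega_k\le m_k$. The inequality is strict whenever $J_k>0$, unless Step 2 is a single gradient step.*

The proofs are in Appendix A. The idea of the lower bound is as follows. Suppose the span of all past broadcasts is still at squared distance at least $\delta$ from the truth. Then all the messages together amount to Gaussian observations of the truth with total precision at most $\alpha_{\rm eff}/(\delta+\sigma^2)$, however many rounds produced them. Such observations leave an error of at least $F_{\alpha_{\rm eff}}(\delta)$. By (3), the distance never crosses a level below $\mathcal R(\alpha_{\rm eff})$.

## 4. Consequences

### 4.1. Illustration

Give each client one attribute of strength $\beta$, so that $\Psi_k=I+\beta aa^\top$ with $\|a\|=1$. Let the specific branch use one unit feature vector $z$, at angle $\varphi$ to $a$. Equation (2) gives

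$$J_k=(z^\top\Psi_kz)(z^\top\Psi_k^{-1}z)-1=\frac{\beta^2\sin^2\varphi\cos^2\varphi}{1+\beta}.$$

There is no price if the specific branch captures the attribute exactly or misses it completely. Partial capture is costly. With ten samples, $\beta=99$ and $\varphi=\pi/4$, a client has nine usable samples but is worth about $2.4$. Its worth tends to zero as $\beta$ grows, although it has only one private parameter.

### 4.2. Separation

In **one-stage training**, a client minimizes $h_k$ jointly over both branches and chooses the minimizer whose invariant part is nearest to the broadcast.

**Corollary 4.1.** *With one-stage training, Theorem 3.2 holds with $\alpha$ in place of $\alpha_{\rm eff}$ and with $w_g=1$. In particular, suppose that $\sigma=0$, $n$ is bounded, $\nu=1/\log d$, and*

$$\alpha_{\rm eff}<1<\alpha .$$

*For each fixed $\varepsilon>0$, one-stage training reaches risk $\varepsilon$ in $O(\log(1/\varepsilon))$ rounds. Under alternating training, every server has risk at least $\mathcal R(\alpha_{\rm eff})/2>0$ after $cd/\log^3d$ rounds. Both statements hold with probability tending to one.*

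*Proof.* Let the columns of $O_k$ be an orthonormal basis of the range of $R_k$. The one-stage update projects $u$ onto $\{u':O_k^\top X_ku'=O_k^\top y_k\}$. This is Algorithm 1 for the data $(O_k^\top X_k,O_k^\top y_k)$ with no specific branch. These data satisfy Assumptions 1–4 with $m_k$ samples, covariance $O_k^\top\Psi_kO_k$ and zero entanglement. Apply Theorem 3.2 to both protocols. ∎

By Theorem 3.3, the same separation holds for inexact solvers when $\alpha_p<1<\alpha$.

Some limit on the number of rounds is necessary. If $\sigma=\nu=0$, the total update is $M(u^*-u)$, where $M=\sum_kX_k^+R_kX_k$. When $\sum_km_k\ge d$, the determinant of $M$ is a nonzero rational function of the data. To see this, take each $X_k$ with orthonormal rows, so that the rows of the $R_kX_k$ span $\mathbb R^d$. Thus $M$ is almost surely invertible, and $d+1$ rounds determine $u^*$.

### 4.3. Application

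**Exact decorrelation removes the price.** If a client replaces $X_k$ by $R_kX_k$, its two branches have orthogonal outputs. Its alternating update then equals the one-stage update. This supports the aim of DFL: with fully separated branches, alternation costs nothing.

**Approximate decorrelation need not help.** Replace $X_k$ by $(R_k+\epsilon(I-R_k))X_k$ for any $\epsilon>0$. The cross-moment $Z_k^\top X_k$ shrinks by the factor $\epsilon$. Yet both $J_k$ and the update in Algorithm 1 are unchanged. A small cross-moment penalty is therefore no evidence that the price is small.

## 5. Conclusion

In the linear Gaussian model, entanglement reduces $m$ usable samples to $m^2/(m+J)$. Processing the aggregated updates cannot recover the difference until the number of rounds is nearly linear in the dimension. The clients can recover it by exact decorrelation or by one-stage training.

The results assume an exact fit of the specific branch, full participation, and a server that sees slightly noisy sums. They do not cover nonlinear extractors, inspection of individual uploads, or the diversity transferring component of DFL. The quantity $J_k$ also differs from the neural Jensen–Shannon estimate that DFL minimizes. For inexact solvers we prove a strict loss, but we do not claim that $\alpha_p$ is attained.

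## Appendix A

Constants $c,C$ do not depend on $d$, $\nu$ or the server. We use two standard facts.

- **Concentration.** Let $x$ be a centered Gaussian vector of dimension $O(d)$ whose covariance has norm $O(1/d)$. Then $\Pr(|\|x\|^2-\mathbb E\|x\|^2|>\eta)\le2e^{-c\eta^2d}$ for $0<\eta\le1$.
- **Nets.** The unit sphere of $\mathbb R^D$ has a $1/4$-net with at most $9^D$ points. The norm of a quadratic or bilinear form is at most twice its largest absolute value on such nets.

### A.1. Reduction to a Gaussian Oracle

Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^{d+1}$. Put

$$\theta=\Sigma^{1/2}u^*,\qquad\bar\theta=(\theta,\sigma),\qquad q=\Sigma^{1/2}u .$$

Then $\theta\sim N(0,\Sigma/d)$ and $\operatorname{Risk}(u)=\|q-\theta\|^2$.

Stack the $G_k$ into $G\in\mathbb R^{N\times d}$, and append the stacked $\xi_k$ as a last column to obtain $\bar G$. Let $B^{(g)}$ be the block-diagonal $N\times N$ matrix with blocks $B_k$ from (4) for $k\in g$, and zero blocks elsewhere. Define the oracle

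$$\mathcal O_g(q)=G^\top B^{(g)}\bar G(\bar\theta-q).$$

**Lemma A.1.** *With probability $1-o(1)$ over the data, for all $u$ and $g$,*

$$\|\Delta_g(u)-\Sigma^{1/2}\mathcal O_g(\Sigma^{1/2}u)\|\le C\sqrt{\frac{n+\log d}{d}}\,(1+\|u\|).$$

*Proof.* We have $R_k(y_k-X_ku)=R_k\Psi_k^{1/2}\bar G_k(\bar\theta-q)$, where $\bar G_k$ consists of client $k$'s rows of $\bar G$. By (1), the two vectors in the lemma differ only in that $p(X_kX_k^\top)$ is replaced by $p(\Psi_k)$.

For a unit vector $x$, the vector $\Sigma^{1/2}G_k^\top x$ has covariance $\Sigma/d$, whose trace is one. Concentration, a net and a union bound over clients give

$$\max_k\|G_k\Sigma G_k^\top-I\|\le C\sqrt{(n+\log d)/d}$$

with probability $1-o(1)$. The right side tends to zero. Since $p$ is a fixed polynomial or a resolvent, a bound of the same order holds for $\max_k\|p(X_kX_k^\top)-p(\Psi_k)\|$.

The norm of a block-diagonal matrix is the largest norm of its blocks. Finally, $\|\bar G\|$ and $\|\bar\theta\|$ are bounded with probability $1-o(1)$. ∎

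### A.2. Proof of the Query Lower Bound

For an $N\times N$ matrix, write $|B|^2=\|B\|_F^2/d$.

**Proposition A.2.** *Let $\mathcal A$ be a deterministic linear space of $N\times N$ matrices, of bounded dimension. Suppose that $B^{(g)}\in\mathcal A$ and $B^{(g)}\mathcal A\subseteq\mathcal A$ for every $g$. Suppose also that, for some $\bar\alpha>0$ and all $B\in\mathcal A$,*

$$\|B\|\le C|B|,\qquad \frac{\operatorname{Tr}B}{d}\le(\sqrt{\bar\alpha}+o(1))\,|B| .\tag{5}$$

*Fix $0<\delta<\mathcal R(\bar\alpha)$. There is $c>0$ such that the following holds for large $d$. Any algorithm making $T\le cd$ adaptive, noiseless queries to $(\mathcal O_g)_g$ outputs $\hat\theta$ with*

$$\Pr(\|\hat\theta-\theta\|^2<\delta)\le e^{-cd}.$$

*Proof.* We treat the output as a final, unanswered query $q_{T+1}$. Let $\eta>0$ be a small constant, chosen at the end.

**Step 1: Finitely many eigenvalues.** Round the eigenvalues of $\Sigma$ down to multiples of $\eta$, obtaining $\Sigma'$. An algorithm for the prior $N(0,\Sigma/d)$ yields one with the same error for $N(0,\Sigma'/d)$. The new algorithm draws $\theta''\sim N(0,(\Sigma-\Sigma')/d)$ and subtracts it from every query.

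We may therefore assume that $\theta$ has covariance $d^{-1}\sum_a\lambda_aP_a$. Here the $P_a$ are at most $C_0/\eta$ orthogonal projectors that sum to the identity on $\mathbb R^d$, and $\lambda_a>0$. Extend them by zero on the last coordinate, and put $\mu_a=\operatorname{rank}(P_a)/d$.

**Step 2: Queries lie in a span.** We may assume that the algorithm's random seed contains independent vectors $\chi_1,\dots,\chi_{T+1}\sim N(0,I_d/d)$, and that

$$q_t\in\operatorname{span}\{P_ax:\ x\text{ is one of }\chi_1,\dots,\chi_t\text{ or an earlier answer}\}.\tag{6}$$

To see this, let $U$ be an independent Haar element of the group of orthogonal matrices that commute with all $P_a$. Replacing $(\theta,G)$ by $(U\theta,GU^\top)$ preserves the law of the data. It changes the oracle to $x\mapsto U\mathcal O_g(U^\top x)$. So the law of the error is unchanged if we multiply all queries by $U^\top$ and all answers by $U$.

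Now sample $U$ only as it is needed. Suppose it has been specified on a subspace $V$ that is invariant under all $P_a$. Conditionally, it is a Haar isometry from $V^\perp$ to $(UV)^\perp$ in each block. There are two ways to extend it.

- When the algorithm emits $x$, map the direction of $P_aP_{V^\perp}\chi_t$ to the direction of $P_aP_{(UV)^\perp}x$, in each block where the latter is nonzero.
- When an answer $y$ arrives, map the direction of each nonzero $P_aP_{V^\perp}y$ to a uniformly random direction in the corresponding block of $(UV)^\perp$.

Both extensions have the correct conditional law. The space $V$ stays within the span in (6) and contains $q_t=U^\top x$. This proves the claim.

**Step 3: Exposing the design.** Condition on $\theta$ and the seed. Put

$$Q_t=\operatorname{span}(q_1,\dots,q_t),\qquad H_t=Q_t+\mathbb R\bar\theta ,\qquad Q_0=\{0\}.$$

Let $f_0=\bar\theta/\|\bar\theta\|$. For $t\ge1$, let $f_t$ be a unit vector of $H_t$ orthogonal to $H_{t-1}$, or zero if these spaces coincide.

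We expose $\bar G$ on the spaces $H_t$, and $\bar G^\top$ on increasing spaces $L_t\subseteq\mathbb R^N$, starting from $L_{-1}=\{0\}$. Suppose $\bar G$ has been exposed adaptively on $H$, and $\bar G^\top$ on $L$. Then the block $P_{L^\perp}\bar GP_{H^\perp}$ is conditionally distributed as the same block of a fresh Gaussian matrix. Using this fact, for $t=0,\dots,T$ we do the following.

1. Expose $\bar Gf_t$. Complete its component in $L_{t-1}^\perp$ by an independent Gaussian vector in $L_{t-1}$. This gives $h_t\sim N(0,I_N/d)$, independent of the past, with
$$\bar Gf_t-h_t\in L_{t-1}.\tag{7}$$
If $f_t=0$, draw $h_t$ independently. We do not use (7) in that case.

2. Set $L_t=L_{t-1}+\{Bh_t:B\in\mathcal A\}$.

3. Extend the orthonormal basis of $L_{t-1}$ to one of $L_t$. For each new vector $l$, write $t(l)=t$ and expose $\bar G^\top l$. Complete its component in $H_t^\perp$ in the same way. This gives $z_l\sim N(0,I_{d+1}/d)$, independent of the past, with
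$$\bar G^\top l-z_l\in H_{t(l)}.\tag{8}$$

By (7), $\bar GH_t\subseteq\operatorname{span}(h_0,\dots,h_t)+L_{t-1}$. The hypotheses on $\mathcal A$ then give $B^{(g)}\bar GH_t\subseteq L_t$. Since $\bar\theta-q_t\in H_t$,

$$\mathcal O_g(q_t)\in G^\top L_t.\tag{9}$$

These answers are determined by what has been exposed. Hence so is $q_{t+1}$, and the construction can continue.

Index the $z_l$ in order of exposure, and pad the list with independent Gaussian vectors to length $(T+1)\dim\mathcal A$. All the vectors $h_i$, $z_l$, $\chi_i$ and $\theta$ are then independent.

**Step 4: Three uniform estimates.** If $T\le cd$ and $c$ is small enough in terms of $\eta$, the following hold together with probability at least $1-e^{-cd}$.

**(E1)** For all $M_0,\dots,M_T\in\mathcal A$ and $\kappa\in\mathbb R^{T+1}$,

$$\Big|\,\Big\|\sum_i(M_i+\kappa_iI)h_i\Big\|^2-\sum_i|M_i+\kappa_iI|^2\Big|\le\eta\sum_i(|M_i|^2+\kappa_i^2).$$

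Indeed, fix a tuple for which the sum on the right equals one. By (5), the Gaussian vector on the left has covariance of norm $O(1/d)$. Apply concentration and a net in dimension $O(T+1)$.

**(E2)** The matrices

$$E'_{li}=\langle l,h_i\rangle\mathbf 1\{i>t(l)\},\qquad E''_{li}=\langle z_l,f_i\rangle\mathbf 1\{i\le t(l)\}$$

have operator norm at most $\eta$. Unused rows are set to zero.

For fixed unit vectors $x,y$, the quantity $x^\top E'y$ is a sum over $i$ of conditionally centered Gaussian variables, with conditional variances at most $y_i^2/d$. Likewise, $x^\top E''y$ is such a sum over $l$, with conditional variances at most $x_l^2/d$. Each exceeds $\eta/2$ in absolute value with probability at most $2e^{-\eta^2d/8}$. Apply nets again.

**(E3)** For each block with $\mu_a\ge\eta^2$, the matrix with columns $P_a\theta/\sqrt{\lambda_a}$, $(P_az_l)_l$ and $(P_a\chi_i)_i$ has smallest squared singular value at least $(1-\eta)\mu_a$.

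These $O(T+1)$ columns are independent with law $N(0,P_a/d)$. Apply concentration with tolerance $\eta^3/2$, and a net.

The rest of the proof is deterministic on these events. We show by induction that

$$\operatorname{dist}^2(\theta,Q_t)\ge\delta\qquad\text{for all }t\le T+1.\tag{10}$$

**Step 5: The total signal is bounded.** Assume (10) for some $t\le T$. There is a unique $w\in H_t$ with $w\perp Q_t$ and $\langle w,\bar\theta\rangle=1$. Set $\kappa_i=\langle w,f_i\rangle$, which vanishes for $i>t$. Then

$$\|\kappa\|^2=\|w\|^2=\frac1{\operatorname{dist}^2(\theta,Q_t)+\sigma^2}\le\frac1{\delta+\sigma^2}.\tag{11}$$

For $j\le t$, every $x\in H_j$ lies in $\langle w,x\rangle\bar\theta+Q_j$. So (8) gives, for each $l$ with $t(l)\le t$,

$$\bar G^\top l\in z_l+c_l\bar\theta+Q_{t(l)},\qquad c_l=\sum_{i\le t(l)}\kappa_i\langle f_i,\bar G^\top l-z_l\rangle .\tag{12}$$

For $i\le t(l)$, the vector $l$ is orthogonal to $L_{i-1}$. Thus (7) gives $\kappa_i\langle\bar Gf_i,l\rangle=\kappa_i\langle h_i,l\rangle$. This also holds when $f_i=0$, since then $\kappa_i=0$. With $h=\sum_i\kappa_ih_i$, we obtain

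$$c_l=\langle l,h\rangle-(E'\kappa)_l-(E''\kappa)_l .$$

By (E2), the vector $\mathbf c=(c_l)_{t(l)\le t}$ satisfies

$$\|\mathbf c\|\le\|P_{L_t}h\|+2\eta\|\kappa\| .$$

Every vector of $L_t$ is a multiple of some $x=\sum_iM_ih_i$ with $M_i\in\mathcal A$ and $\sum_i|M_i|^2=1$. By (E1), $\|x\|^2\ge1-\eta$. Polarizing (E1) and using (5) gives, for large $d$,

$$\langle x,h\rangle\le\sum_i\kappa_i\frac{\operatorname{Tr}M_i}{d}+\eta\|\kappa\|\le(\sqrt{\bar\alpha}+2\eta)\|\kappa\| .$$

Hence $\|P_{L_t}h\|\le(\sqrt{\bar\alpha}+2\eta)\|\kappa\|/\sqrt{1-\eta}$. Together with (11), this yields

$$\|\mathbf c\|^2\le\Gamma:=\frac{\bar\alpha+C\eta}{\delta+\sigma^2},\tag{13}$$

where $C$ depends only on $\bar\alpha$. The bound does not depend on $t$.

**Step 6: The next query cannot cross the barrier.** Let $W$ be the span of all $P_a\chi_i$ and all $P_a(z_l+c_l\theta)$ with $t(l)\le t$. It is invariant under every $P_a$.

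We claim that $Q_{t+1}\subseteq W$. Suppose $Q_j\subseteq W$ for some $j\le t$. By (9) and (12), all answers through round $j$ lie in $W$. By (6), $q_{j+1}\in W$. The claim follows by induction on $j$.

Now take a block with $\mu_a\ge\eta^2$. By (E3), for any coefficients $x_l$ and $x_i'$,

$$
\begin{aligned}
\Big\|P_a\Big(\theta-\sum_lx_l(z_l+c_l\theta)-\sum_ix_i'\chi_i\Big)\Big\|^2
&\ge(1-\eta)\mu_a\big[\lambda_a(1-\langle\mathbf c,x\rangle)^2+\|x\|^2\big]\\
&\ge\frac{(1-\eta)\mu_a\lambda_a}{1+\lambda_a\|\mathbf c\|^2}.
\end{aligned}
$$

Because (E3) is uniform over coefficients, the dependence of $\mathbf c$ on the Gaussian vectors causes no difficulty. Summing over blocks and using (13),

$$\operatorname{dist}^2(\theta,Q_{t+1})\ge(1-\eta)\sum_{a:\,\mu_a\ge\eta^2}\frac{\mu_a\lambda_a}{1+\lambda_a\Gamma}.\tag{14}$$

The omitted blocks have total mass at most $C_0\eta$, and rounding moved each eigenvalue by at most $\eta$. So, as $d\to\infty$ and then $\eta\to0$, the right side of (14) approaches $F_{\bar\alpha}(\delta)$. This exceeds $\delta$ by (3). Fix $\eta$ so that the right side is at least $\delta$ for all large $d$.

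This proves the induction step. The base case also holds, since (E3) shows that $\|\theta\|^2$ is at least the right side of (14). Finally $\hat\theta\in Q_{T+1}$, so (10) proves the proposition. ∎

### A.3. Proof of the Lower Bounds for Servers

**Transfer to the true protocol.** Suppose the hypotheses of Proposition A.2 hold. We may assume that $\delta=\mathcal R(\bar\alpha)-\varepsilon$ is positive. Let $\mathcal S$ be the event $\operatorname{Risk}(\hat u)<\delta$.

Let $\mathbb P$ be the joint law of the data, the server's seed and the messages. Let $\mathbb Q$ be the same law with $\Delta_g(u)$ replaced by $\Sigma^{1/2}\mathcal O_g(\Sigma^{1/2}u)$. An algorithm with noiseless oracle access can simulate $\mathbb Q$. Hence $\mathbb Q(\mathcal S)\le e^{-c_1d}$ for some $c_1>0$.

Let $\mathcal E$ be the event of Lemma A.1, which depends only on the data. Condition on data in $\mathcal E$, the seed and the past messages. Under both laws, each next message is Gaussian with covariance $\nu^2(1+\|u\|)^2I/d$. By the lemma, the squared Mahalanobis distance between the two means is at most $C(n+\log d)/\nu^2$.

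For two such Gaussians, the second moment of the likelihood ratio is the exponential of this squared distance. Iterating over the messages gives

$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal E}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\Big]\le\exp\Big(\frac{CT(n+\log d)}{\nu^2}\Big).$$

By Cauchy–Schwarz,

$$\mathbb P(\mathcal S)\le\mathbb P(\mathcal E^c)+\exp\Big(\frac{CT(n+\log d)}{2\nu^2}-\frac{c_1d}2\Big).$$

This is $o(1)$ when $T\le c\nu^2d/(n+\log d)$ with $c$ small. It remains to choose $\mathcal A$.

**Proof of Theorem 3.2(a).** For $p(x)=1/x$, we have $B_k=\Psi_k^{-1/2}R_k\Psi_k^{1/2}$. Therefore, using (2),

$$B_k^2=B_k,\qquad\operatorname{Tr}B_k=m_k,\qquad\|B_k\|_F^2=m_k+J_k,\qquad\|B_k\|\le C_0.\tag{15}$$

Take $\mathcal A=\operatorname{span}\{B^{(g)}\}$. Its generators are idempotent and supported on disjoint blocks, so $B^{(g)}\mathcal A\subseteq\mathcal A$.

The generators are also orthogonal, with $|B^{(g)}|^2\to\alpha_g+j_g>0$ and $\operatorname{Tr}B^{(g)}/d\to\alpha_g$. This gives the first bound in (5). Cauchy–Schwarz gives the second, with $\bar\alpha=\alpha_{\rm eff}$. ∎

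**Proof of Theorem 3.3.** Let $\mathcal A_k=\operatorname{span}\{B_k^i:i\ge1\}$, and let $\mathcal A$ be spanned by all positive powers of all $B^{(g)}$. It has bounded dimension and the required closure property.

An element of $\mathcal A$ repeats one block across each cohort, and each cohort has order $d$ clients. Hence $\|B\|\le C|B|$.

By (4), $\omega_k$ is the squared Frobenius norm of the projection of $I$ onto $\mathcal A_k$. It is positive because $\operatorname{Tr}B_k>0$. Thus the second bound in (5) holds with $\bar\alpha=\alpha_p$, and the lower bound follows.

Next let $\Pi_k$ be the orthogonal projector onto $\Psi_k^{1/2}\operatorname{range}(R_k)$. Every $B\in\mathcal A_k$ satisfies $B=B\Pi_k$. So $I$ and $\Pi_k$ have the same projection onto $\mathcal A_k$. It follows that $\omega_k\le\|\Pi_k\|_F^2=m_k$, with equality only if $\Pi_k\in\mathcal A_k$.

Suppose equality holds. Then the range of $\Pi_k$ is contained in the range of $B_k$, which is $\Psi_k^{1/2}p(\Psi_k)\operatorname{range}(R_k)$. The dimensions agree, so $p(\Psi_k)$ preserves $\operatorname{range}(R_k)$. Being symmetric, it commutes with $R_k$.

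For a proximal step, or for at least two gradient steps, $p$ is strictly decreasing on $(0,C_0]$. Then $\Psi_k$ is a function of $p(\Psi_k)$ and also commutes with $R_k$. Hence $J_k=0$. ∎

### A.4. Proof of Convergence

We use the following affine case of Theorem 1 of Berthier et al. (2020), written in our normalization.

**State evolution.** Let $\bar G$ be as above. Let $B$ and $D_t$ be deterministic matrices of bounded operator norm, and let $o_t$ be deterministic vectors. Suppose that $\langle o_s,o_t\rangle$, $\operatorname{Tr}(D_s^\top D_t)/d$ and $|B|^2$ converge, and that $\|o_t\|$ and $|B|$ have positive limits. Starting from $r_{-1}=0$ and $x_{-1}=0$, define

$$e_t=o_t+D_tx_{t-1},\qquad r_t=\bar Ge_t-\frac{\operatorname{Tr}D_t}{d}Br_{t-1},\qquad x_t=\bar G^\top Br_t-\frac{\operatorname{Tr}B}{d}e_t .$$

Then, for every fixed $t$, $\|e_t\|^2\to\epsilon_t$ in probability, where

$$\epsilon_0=\lim\|o_0\|^2,\qquad \epsilon_{t+1}=\lim\Big(\|o_{t+1}\|^2+\epsilon_t|B|^2\frac{\|D_{t+1}\|_F^2}{d}\Big).\tag{16}$$

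**Proof of Theorem 3.2(b).** For fixed $t$, Algorithm 2 is a linear recursion whose coefficients are bounded with high probability. By Lemma A.1 and $\nu\to0$, replacing its messages by the noiseless oracle answers changes $u_t$ by $o(1)$ in probability. We make this replacement.

Set $B=\sum_gw_gB^{(g)}$. By (15),

$$\frac{\operatorname{Tr}B}{d}\to\alpha_{\rm eff},\qquad |B|^2\to\alpha_{\rm eff},\qquad B^{(g)}B=w_gB^{(g)} .$$

Put $q_t=\Sigma^{1/2}u_t$, $e_t=\bar\theta-q_t$ and $r_t=\bar Ge_t+b_tBr_{t-1}$. The last identity above shows, by induction, that $s_{g,t}=\Sigma^{1/2}G^\top B^{(g)}r_t$. With $S_t=\Sigma(\Sigma+\tau_tI)^{-1}$, Step 2 of Algorithm 2 becomes

$$q_{t+1}=S_t\big(q_t+G^\top Br_t/\alpha_{\rm eff}\big).$$

Condition on $\theta$. Up to the $o(1)$ difference between $\operatorname{Tr}B/d$ and $\alpha_{\rm eff}$, this is the state-evolution recursion with $o_0=\bar\theta$, $D_0=0$ and

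$$o_{t+1}=((I-S_t)\theta,\ \sigma),\qquad D_{t+1}=-\operatorname{diag}(S_t,0)/\alpha_{\rm eff}.$$

The required limits exist almost surely, by Assumption 3 and concentration. Positivity holds because $\tau_t>0$.

We have $\epsilon_0=1+\sigma^2$. If $\epsilon_t=\delta_t+\sigma^2$, then (16) gives

$$\epsilon_{t+1}=\sigma^2+\int\frac{x\tau_t^2+x^2\tau_t}{(x+\tau_t)^2}\,d\mu(x)=\sigma^2+F_{\alpha_{\rm eff}}(\delta_t).$$

Since $\|e_t\|^2=\operatorname{Risk}(u_t)+\sigma^2$, the risk converges to $\delta_t$.

Finally, write $F=F_{\alpha_{\rm eff}}$ and $\delta_*=\mathcal R(\alpha_{\rm eff})$. Since $F$ is increasing and $F\le1=\delta_0$, the sequence $\delta_t$ decreases to $\delta_*$. Concavity gives $\delta_t-\delta_*\le F'(\delta_*)^t$.

If $\delta_*>0$, strict concavity and $F(0)\ge0$ imply $F'(\delta_*)<1$. If $\delta_*=0$, then $\sigma=0$ and $F'(0)=1/\alpha_{\rm eff}\le1$, with equality only in the excluded case. ∎

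### A.5. The Entanglement Formula

Drop the index $k$ and write $R'=I-R$. The vector $y-Xu-Zv^*$ is centered Gaussian, with covariance a positive multiple of $\Psi$. Up to a translation, $S$ and $C$ are its images under $R'$ and $R$.

After a common rescaling, their joint law is therefore $N(0,\Psi)$. The product of their marginals is $N(0,\Psi_0)$, where $\Psi_0=R\Psi R+R'\Psi R'$. The Gaussian formula for relative entropy gives

$$J=\tfrac12\operatorname{Tr}(\Psi_0^{-1}\Psi)+\tfrac12\operatorname{Tr}(\Psi^{-1}\Psi_0)-n .$$

The first trace equals $n$, because $\Psi_0^{-1}$ is block diagonal. Also $\Psi_0=\Psi-R\Psi R'-R'\Psi R$. By transposition, the last two terms have the same trace against $\Psi^{-1}$. Hence

$$J=-\operatorname{Tr}(\Psi^{-1}R'\Psi R)=\operatorname{Tr}(\Psi^{-1}R\Psi R)-m,$$

which is (2). As a sum of relative entropies, $J$ vanishes exactly when $\Psi=\Psi_0$, that is, when $\Psi$ commutes with $R$. ∎
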